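# On the Algebraic Interior of the Range of Maximal Monotone Operators in Nonreflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

We compare the algebraic and the topological interior of the range of a maximal monotone operator. In every nonreflexive Banach space, the first may be dense while the second is empty. For subdifferentials on spaces with a weak-$*$ convex block compact dual ball, such as separable spaces, the two sets have the same closure, although they may differ. In general Banach spaces, we prove a James theorem which requires attainment only along one sequence in each direction.

*Keywords:* Maximal monotone operators, range, algebraic interior, James' theorem, norm attaining functionals

*2020 Mathematics Subject Classification:* 47H05, 46B10, 49J52

## 1. Introduction

Throughout, $X$ is a real Banach space, regarded as a subspace of its bidual $X^{**}$. We write $\langle\cdot,\cdot\rangle$ for the pairings on $X\times X^*$ and $X^*\times X^{**}$. An operator $T:X\rightrightarrows X^*$ is identified with its graph, whose projections are the *domain* $D(T)$ and the *range* $R(T)$. It is *monotone* if
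$$\langle x-y,x^*-y^*\rangle\ge0\qquad\forall (x,x^*),(y,y^*)\in T,$$
and *maximal monotone* if, in addition, it has no proper monotone extension. The basic example is the subdifferential $\partial f$ of a proper lower semicontinuous (l.s.c.) convex function. The subdifferential of $\frac12\|\cdot\|^2$ is the *duality mapping*, and its range is the set $NA(X)$ of norm attaining functionals.

A point $a$ is in the *algebraic interior* $\operatorname{ai}A$ of a set $A$ if, for each vector $v$, we have $a+tv\in A$ for all small $t\ge 0$. Building on work of Rockafellar [14], Marques Alves and Svaiter [9, Theorem 4.4] proved that
$$\operatorname{ai}D(T)=\operatorname{int}D(T)\tag{1}$$
for every maximal monotone $T$. Their first step is that $D(T)$ is an $F_\sigma$ set. By Baire's theorem, it therefore has an interior point as soon as it has an algebraic interior point.

We ask what remains of (1), and of this first step, for the *range*. If $X$ is reflexive, one simply applies (1) to $T^{-1}$. Otherwise the argument is not available: Kaufman [7] showed that, after renorming, $NA(X)$ is not even a Borel set. We obtain the following answers.

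- The first step fails in every nonreflexive space. Some maximal monotone $T$ of Gossez type (D) has $\operatorname{ai}R(T)$ dense and $\operatorname{int}R(T)$ empty (Theorem 6.4).
- The first step survives for subdifferentials when the dual ball is weak-$*$ convex block compact. In that case $\operatorname{ai}R(\partial f)\subset\operatorname{cl}\operatorname{int}R(\partial f)$ (Theorem 5.1).
- Equality of the two interiors fails in every nonreflexive space, even for the duality mapping of an equivalent norm (Theorem 6.1).
- In every Banach space, if $x_0^*\in\operatorname{ai}R(\partial f)$, then every minimizing sequence of $f-x_0^*$ has a weakly convergent subsequence (Theorem 4.2 and Corollary 4.3).

We do not know whether the second statement holds without the assumption on the dual ball, for instance in $\ell_\infty$.

The last statement contains James' weak compactness theorem [6]: take $x_0^*=0$ and let $f$ be an indicator function. Versions of James' theorem for functions with $R(\partial f)=X^*$ were obtained in [11, 15], and one-sided versions in [4]. The closest result we know is that of Moors and White [10, Section 4.3], which gives $\partial f^*(x_0^*)\subset X$ when $x_0^*\in\operatorname{int}R(\partial f)$. Corollary 4.3 replaces the neighborhood of $x_0^*$ by one sequence on each half-line. By Theorem 6.1, this hypothesis is strictly weaker in every nonreflexive space.

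The topological interior of the range has been studied before. In every nonreflexive space $\operatorname{int}R(\partial f)$ may be nonconvex [3], and Acosta and Kadets [1] found an equivalent norm with $\operatorname{int}NA(X)=\emptyset$. For separable $X$, Theorem 5.1 shows that every such norm also has $\operatorname{ai}NA(X)=\emptyset$.

Sections 2 and 3 contain the tools, which come from the proofs of James [6] and Pryce [13]. The main new steps are Lemma 4.1, the construction in Section 5 and Lemma 6.2.

The symbols $\operatorname{cl}$ and $\operatorname{int}$ refer to the norm topology, and $\operatorname{conv}$ is the convex hull. We write $B(a,r)$ for an open ball, $B_X$ for the closed unit ball, $\delta_A$ for the indicator function of $A$ and $|\cdot|$ for the Euclidean norm. In Sections 2–5 the letters $e,g,h,p,q,u,v,w$ denote elements of $X^*$.

## 2. Basic results

Let $f:X\to\mathbb R\cup\{\infty\}$ be *proper*, that is, $D(f)=\{f<\infty\}\neq\emptyset$. Its conjugate is $f^*(v)=\sup_x\{\langle x,v\rangle-f(x)\}$. Whether or not $f$ is convex, $v\in\partial f(x)$ means that $x$ minimizes $f-v$. Hence $R(\partial f)\subset D(f^*)$. Since $f^*$ is l.s.c. and convex on a Banach space, $\operatorname{ai}D(f^*)=\operatorname{int}D(f^*)$, and $f^*$ is locally Lipschitz on this set.

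To study $R(\partial f)$ near a point $x_0^*\in\operatorname{int}D(f^*)$, we may assume that
$$x_0^*=0,\qquad \inf f=0,\qquad D(f)\subset B_X.\tag{2}$$
Indeed, the first two conditions are obtained by passing to $f-x_0^*+f^*(x_0^*)$. Next, $f^*\le c$ on some ball $2\rho B_{X^*}$, so
$$f(x)-\langle x,v\rangle\ge\rho\|x\|-c\qquad(\|v\|\le\rho).$$
Fix $x_1\in D(f)$. If $\ell>\|x_1\|$ is large, then $f-v\ge (f-v)(x_1)+1$ outside $\ell B_X$ for all these $v$. Adding $\delta_{\ell B_X}$ to $f$ therefore changes neither $R(\partial f)\cap\rho B_{X^*}$ nor the tails of the minimizing sequences of $f$. It also preserves convexity and lower semicontinuity. Finally, divide the norm by $\ell$.

Under (2), define for $t>0$
$$\Phi_t(v)=\frac{f^*(tv)}t=\sup_{x\in D(f)}\Big\{\langle x,v\rangle-\frac{f(x)}t\Big\}.$$
Each $\Phi_t$ is convex and $1$-Lipschitz, with $\Phi_t(0)=0$. Moreover, $\Phi_t(v)$ is nondecreasing in $t$, and
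$$|\Phi_t(v)-\Phi_s(v)|\le 2\|v\|\,|t-s|/t.\tag{3}$$
We will exclude points from the range by means of the implication
$$tv\in\partial f(x)\ \Longrightarrow\ \Phi_t(v)-\Phi_t(u)\le\langle x,v-u\rangle\quad\forall u\in X^*.\tag{4}$$

## 3. Sequential preliminaries

For a bounded sequence $\mathbf g=(g_k)_{k\ge1}$ in $X^*$, put
$$\Delta_k(\mathbf g)=\operatorname{conv}\{g_j\mid j\ge k\},\qquad L(\mathbf g)=\bigcap_k\overline{\Delta_k(\mathbf g)}^{\,w^*}\neq\emptyset .$$
We say that $\mathbf h$ *refines* $\mathbf g$ if $h_k\in\Delta_k(\mathbf g)$ for all $k$. In that case $\Delta_k(\mathbf h)\subset\Delta_k(\mathbf g)$. Subsequences, and in particular tails, are refinements. If $\mathbf g^{n+1}$ refines $\mathbf g^n$ for each $n\ge0$, then the diagonal sequence $\mathbf d=(g^k_k)$ satisfies $\Delta_k(\mathbf d)\subset\Delta_k(\mathbf g^n)$ for $k\ge n$.

A function $F$ *converges along* $\mathbf g$ to $m$, written $\lim_hF(h)=m$, if $\sup_{\Delta_k(\mathbf g)}|F-m|\to0$. This property passes to refinements.

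**Lemma 3.1.** *Let $\mathbf g$ be bounded and let $\Sigma$ be a separable metric space. Let $F_s$, $s\in\Sigma$, be bounded convex functions on $\Delta_1(\mathbf g)$ such that the maps $s\mapsto F_s(h)$, $h\in\Delta_1(\mathbf g)$, are equicontinuous. Then all the $F_s$ converge along some refinement of $\mathbf g$, uniformly for $s$ in compact sets.*

**Proof.** For a single function $F$, the numbers $m_k=\inf_{\Delta_k(\mathbf g)}F$ increase to a finite limit $m$. Choose $h_k\in\Delta_k(\mathbf g)$ with $F(h_k)\le m+1/k$. By convexity, $m_k\le F\le m+1/k$ on $\Delta_k(\mathbf h)$. A diagonal sequence handles a countable dense set of parameters, and equicontinuity gives the rest. □

The next lemma is Pryce's device [13] for dealing with nonseparable spaces.

**Lemma 3.2.** *Assume (2). Let $\mathbf g$ be bounded and let $Z\subset X^*$ be a separable subspace. There is a refinement $\mathbf h$ of $\mathbf g$ such that $w\mapsto f^*(u-sw)$ is constant on $L(\mathbf h)$ for every $u\in Z$ and $s\in\mathbb R$.*

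**Proof.** Fix $u$, $s$ and $\varepsilon>0$. Put $F(w)=f^*(u-sw)$ and $m=\sup_{L(\mathbf g)}F$. Since $F$ is convex and weak-$*$ l.s.c., it has a weak-$*$ continuous affine minorant $A$ which exceeds $m-\varepsilon$ at some point of $L(\mathbf g)$. Then $A(g_k)>m-\varepsilon$ for infinitely many $k$. For the corresponding subsequence $\mathbf g'$, we have $m-\varepsilon\le F\le m$ on $L(\mathbf g')$. Now diagonalize over a countable dense set of triples $(u,s,\varepsilon)$ and use the norm continuity of $f^*$. □

The ball $B_{X^*}$ is *weak-$*$ convex block compact* if every sequence in it has a weak-$*$ convergent refinement (see [4]). This holds whenever $B_{X^*}$ is weak-$*$ sequentially compact, for instance when $X$ is separable or weakly compactly generated.

**Lemma 3.3.** *Assume (2), and let $t>0$ and $v\in X^*$. Suppose that $f-tv$ has a minimizing sequence with no weakly convergent subsequence. Then there are $z\in X^{**}$ and a bounded sequence $\mathbf g$ such that*
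$$\Phi_t(v+h)\ge\Phi_t(v)+\langle h,z\rangle\qquad\forall h\in X^*,\tag{5}$$
*$\langle g_k,z\rangle=1$ for all $k$, and $z$ vanishes on $L(\mathbf g)$. If $B_{X^*}$ is weak-$*$ convex block compact, then $\mathbf g$ can be taken weak-$*$ null.*

**Proof.** We may assume that the minimizing sequence $(x_j)$ lies in $B_X$. By the Eberlein–Šmulian theorem, it has a weak-$*$ cluster point $z\in X^{**}\setminus X$. Passing to this cluster point in
$$f^*(tv+th)\ge\langle x_j,tv\rangle-f(x_j)+t\langle x_j,h\rangle$$
gives (5).

Let $X_k=\operatorname{span}\{x_1,\dots,x_k\}$. The restriction of $z$ to $X_k^\perp$ has norm $\operatorname{dist}(z,X_k)\ge\operatorname{dist}(z,X)>0$. Hence there is a bounded sequence $g_k\in X_k^\perp$ with $\langle g_k,z\rangle=1$. Every $w\in L(\mathbf g)$ vanishes at all the $x_j$, so $\langle w,z\rangle=0$.

Finally, if a refinement $\mathbf h$ converges weak-$*$ to $w$, then $w\in L(\mathbf g)$, and we may replace $g_k$ by $h_k-w$. □

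## 4. On segments which miss the range

By (3), Lemma 3.1 controls $\Phi_t$ uniformly when $t$ stays away from $0$. Equicontinuity may fail as $t\downarrow0$. The next lemma shows that a one-sided estimate still holds for all $t\in(0,1]$ at once. We obtain it by averaging terms chosen at well separated scales.

**Lemma 4.1.** *Assume (2). Let $v\in X^*$, let $\mathbf g$ be bounded and let $\eta>0$. There are $p\in\Delta_1(\mathbf g)$ and a refinement $\mathbf g'$ of $\mathbf g$ such that*
$$\Phi_t(v+p+q)\ge\Phi_t(v+2p)-\eta\qquad\forall t\in(0,1],\ q\in\Delta_1(\mathbf g').$$

**Proof.** Let $M=\sup_k\|g_k\|$, and let $Z$ be the closed span of $v$ and the $g_k$. By (3) and Lemma 3.1, after refining $\mathbf g$ the limits
$$P_t(u,b)=\lim_h\Phi_t(u+bh)\qquad(0<t\le1,\ u\in Z,\ b\ge0)$$
exist, uniformly on compact sets of parameters. They are convex and $1$-Lipschitz in $u$, $M$-Lipschitz in $b$ and nondecreasing in $t$. Also $P_t(u,0)=\Phi_t(u)$. Hence $P_0=\lim_{t\downarrow0}P_t$ is finite and has the same convexity and Lipschitz properties, and this limit is uniform on compact sets.

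Refining again, we may assume that the limits
$$G(u,a,b)=\lim_hP_0(u+ah,b)\qquad(u\in Z,\ a,b\ge0)$$
also exist, uniformly on compact sets. Write $\Delta_k=\Delta_k(\mathbf g)$ and $\gamma(a)=G(v,a,2-a)$ for $a\in[0,2]$.

We claim that $\gamma$ is nonincreasing. Since $b\Delta_k+c\Delta_k=(b+c)\Delta_k$ for $b,c\ge0$, we have
$$\lim_hP_t(u+ch,b)=P_t(u,b+c)\quad(t>0),\qquad \lim_hG(u+ah,c,b)=G(u,a+c,b).$$
The first identity and $P_0\le P_t$ give $G(u,c,b)\le P_0(u,b+c)$, on letting $t\downarrow0$. Put $u=v+ah$ and take the limit in $h$. We obtain $G(v,a+c,b)\le G(v,a,b+c)$, which proves the claim.

Let $\varepsilon=\eta/8$ and take a positive integer $N\ge4M/\varepsilon$. Choose $k_0$ such that
$$|P_0(v+ah,2-a)-\gamma(a)|\le\varepsilon\qquad(h\in\Delta_{k_0},\ 0\le a\le2).\tag{6}$$
Put $\tau_{-1}=1$. For $i=0,\dots,N$ in turn, consider the compact set $E_i=\operatorname{conv}\{g_{k_0},\dots,g_{k_i}\}$. Choose first $\tau_i\in(0,\tau_{i-1})$ and then $k_{i+1}>k_i$ so that, for all $h\in E_i$ and $a\in[0,2]$,
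$$|P_t(v+ah,2-a)-\gamma(a)|\le2\varepsilon\qquad(0<t\le\tau_i),\tag{7}$$
$$|\Phi_t(v+ah+(2-a)h')-P_t(v+ah,2-a)|\le\varepsilon\qquad(\tau_i\le t\le1,\ h'\in\Delta_{k_{i+1}}).\tag{8}$$
Let $p=\frac1N\sum_{j=1}^Ng_{k_j}$, and let $\mathbf g'$ be the tail of $\mathbf g$ which starts at $k_{N+1}$. Take $q\in\Delta_1(\mathbf g')$. There are three cases.

If $\tau_0\le t\le1$, use (8) with $i=0$ and $a=0$. Both $\Phi_t(v+2p)$ and $\Phi_t(v+p+q)$ are within $\varepsilon$ of $P_t(v,2)$.

If $\tau_i\le t\le\tau_{i-1}$ with $1\le i\le N$, let $\tilde p=p+(g_{k_0}-g_{k_i})/N$. Then $\|2\tilde p-2p\|\le\varepsilon$. Both $2\tilde p$ and $\tilde p+q$ have the form $ah+(2-a)h'$ with $h\in E_{i-1}$ and $h'\in\Delta_{k_{i+1}}$, where $a=2i/N$ and $a=i/N$ respectively. Using (7) for $i-1$ and (8) for $i$, we get
$$\Phi_t(v+2p)\le\gamma(2i/N)+4\varepsilon\le\gamma(i/N)+4\varepsilon\le\Phi_t(v+p+q)+8\varepsilon .$$

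If $0<t\le\tau_N$, then (7) and (6) with $a=2$ give
$$\Phi_t(v+2p)\le\gamma(2)+2\varepsilon\le P_0(v+p+q,0)+3\varepsilon\le\Phi_t(v+p+q)+3\varepsilon .\qquad\square$$

**Theorem 4.2.** *Let $X$ be any Banach space, let $f:X\to\mathbb R\cup\{\infty\}$ be proper and let $x_0^*\in\operatorname{int}D(f^*)$. Suppose that $f-x_0^*$ has a minimizing sequence with no weakly convergent subsequence. Then there is $v\in X^*$, $v\ne0$, such that*
$$x_0^*+tv\notin R(\partial f)\qquad\forall t\in(0,1].$$

**Proof.** Since $v$ may be shortened at the end, we may assume (2). Apply Lemma 3.3 at the point $0$, with $t=1$, to obtain $z$ and $\mathbf g$. Then $f^*\ge z$, so $\Phi_t\ge z$ for every $t>0$. Let $Z$ be the closed span of $\mathbf g$. By Lemma 3.2 we may assume that
$$\Phi_t(u-sw)\ \text{ does not depend on } w\in L(\mathbf g)\qquad(t>0,\ u\in Z,\ s\in\mathbb R).\tag{9}$$

Fix $w\in L(\mathbf g)$, and put $\mathbf g^0=\mathbf g$ and $v_0=0$. For $n\ge1$, apply Lemma 4.1 to the point $v_{n-1}$, the sequence $(2^{-n}(g^{n-1}_k-w))_{k\ge n}$ and $\eta=4^{-n}$. We obtain $p_n\in\Delta_n(\mathbf g^{n-1})$ and a refinement $\mathbf g^n$ of $\mathbf g^{n-1}$ such that, with $v_n=v_{n-1}+2^{-n}(p_n-w)$,
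$$\Phi_t(v_n+2^{-n}(q-w))\ge\Phi_t(2v_n-v_{n-1})-4^{-n}\qquad(0<t\le1,\ q\in\Delta_1(\mathbf g^n)).\tag{10}$$
Define
$$q_n=\sum_{i>n}2^{n-i}p_i\in\operatorname{cl}\Delta_{n+1}(\mathbf g^n),\qquad v=q_0-w.$$
Then $v=v_n+2^{-n}(q_n-w)$. By (10), continuity and convexity,
$$\Phi_t(v)\ge2\Phi_t(v_n)-\Phi_t(v_{n-1})-4^{-n}.$$
In terms of $d_n(t)=2^n(\Phi_t(v)-\Phi_t(v_n))$, this reads $d_n(t)\ge d_{n-1}(t)-2^{-n-1}$. Since $d_0(t)=\Phi_t(v)\ge\langle v,z\rangle=1$, we conclude that
$$d_n(t)\ge1/2\qquad(n\ge0,\ 0<t\le1).\tag{11}$$

Now keep the $p_n$ fixed. In the definitions of $v$ and $v_n$, replace $w$ by a weak-$*$ cluster point of $(q_n)$. This point belongs to $L(\mathbf g)$. Hence (11) remains true by (9), and we still have $\langle v,z\rangle=1$.

If $tv\in\partial f(x)$ for some $t\in(0,1]$, then (4) and (11) give $\langle x,q_n-w\rangle\ge1/2$ for all $n$. This contradicts the new choice of $w$. □

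**Corollary 4.3.** *Let $f$ be a proper l.s.c. convex function on any Banach space $X$, and let $x_0^*\in X^*$. Suppose that for each $v\in X^*$ there are positive numbers $t_k\to0$ with $x_0^*+t_kv\in R(\partial f)$. This holds in particular if $x_0^*\in\operatorname{ai}R(\partial f)$.*

*Then every minimizing sequence of $f-x_0^*$ has a weakly convergent subsequence, the set $K=(\partial f)^{-1}(x_0^*)$ is nonempty and weakly compact, and $\partial f^*(x_0^*)=K$.*

**Proof.** Since $D(f^*)$ is convex, $x_0^*\in\operatorname{ai}D(f^*)=\operatorname{int}D(f^*)$. Theorem 4.2 gives the first assertion. The second follows from the weak lower semicontinuity of $f$ and the Eberlein–Šmulian theorem.

Clearly $K\subset\partial f^*(x_0^*)$. Conversely, take $z\in\partial f^*(x_0^*)$ and $v\in X^*$, and choose $x_k$ with $x_0^*+t_kv\in\partial f(x_k)$. Monotonicity of $\partial f^*$ gives $\langle v,z\rangle\le\langle x_k,v\rangle$. Since $f^*$ is Lipschitz near $x_0^*$, the sequence $(x_k)$ is bounded, and
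$$(f-x_0^*)(x_k)=t_k\langle x_k,v\rangle-f^*(x_0^*+t_kv)\to-f^*(x_0^*).$$
So $(x_k)$ is minimizing and has a weak cluster point in $K$. Therefore $\langle v,z\rangle\le\max_Kv$ for every $v$. As $K$ is convex and weak-$*$ compact in $X^{**}$, it contains $z$. □

## 5. On the interior of the range of subdifferentials

The next theorem gives, for the range of a subdifferential, the conclusion that Baire's theorem would give if the range were closed.

**Theorem 5.1.** *Suppose that $B_{X^*}$ is weak-$*$ convex block compact. Let $f$ be a proper l.s.c. convex function on $X$ and let $x_0^*\in\operatorname{ai}R(\partial f)$. Then for every nonempty open $V\subset X^*$ there are a nonempty open $U\subset V$ and $\delta>0$ such that*
$$x_0^*+tU\subset R(\partial f)\qquad\forall t\in(0,\delta).$$
*In particular, $\operatorname{ai}R(\partial f)\subset\operatorname{cl}\operatorname{int}R(\partial f)$.*

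**Proof.** We may assume (2). Suppose that the conclusion fails for $V$. We will find $v$ and positive numbers $t_j\to0$ with $t_jv\notin R(\partial f)$ for all $j$, contradicting $0\in\operatorname{ai}R(\partial f)$.

Call $(t,v,z)\in(0,\infty)\times X^*\times X^{**}$ a *defect* if (5) holds and some weak-$*$ null sequence $(e_k)$ satisfies $\langle e_k,z\rangle=1$ for all $k$. If $tv\notin R(\partial f)$, then no minimizing sequence of the weakly l.s.c. function $f-tv$ has a weakly convergent subsequence. Hence Lemma 3.3 gives the following.

(∗) For every nonempty open $U\subset V$ and every $\delta>0$ there is a defect $(t,v,z)$ with $t<\delta$ and $v\in U$.

*Step 1: choice of directions.* We claim that there are a nonempty open $U\subset V$ and a nonempty family $\mathcal G$ of weak-$*$ null sequences, closed under refinements and positive multiples, with the following property. For all $\mathbf g\in\mathcal G$, $u\in U$ and $\varepsilon>0$, there are a defect $(t,v,z)$ and $\mathbf g'\in\mathcal G$ such that
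$$t<\varepsilon,\qquad\|v-u\|<\varepsilon,\qquad\sup_k\operatorname{dist}(g'_k,\Delta_k(\mathbf g))\le\varepsilon,\qquad\inf_k\langle g_k',z\rangle>0.\tag{12}$$

Suppose first that there are a weak-$*$ null sequence $\mathbf h$, a nonempty open $U\subset V$ and $\delta>0$ such that $\liminf_k\langle h_k,z\rangle>0$ for *every* defect with $t<\delta$ and $v\in U$. Let $\mathcal G$ consist of the refinements of the positive multiples of $\mathbf h$. All these sequences inherit the stated property of $\mathbf h$. So (12) holds with a defect given by (∗) and with $\mathbf g'$ a tail of $\mathbf g$.

Otherwise, let $U=V$ and let $\mathcal G$ consist of all weak-$*$ null sequences. Given $\mathbf g$, $u$ and $\varepsilon$, the preceding case fails for $-\mathbf g$, the set $V\cap B(u,\varepsilon)$ and $\delta=\varepsilon$. Hence some defect satisfies $t<\varepsilon$, $\|v-u\|<\varepsilon$ and $\limsup_k\langle g_k,z\rangle\ge0$. Let $(e_k)$ be a sequence as in the definition of this defect. Choose $s>0$ with $s\sup_k\|e_k\|\le\varepsilon$, and then a subsequence with $\langle g_{j_k},z\rangle\ge-s/2$. The sequence $g'_k=g_{j_k}+se_k$ satisfies (12). This proves the claim.

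*Step 2: induction.* Fix a ball $B(v_0,r)\subset U$ and $\mathbf g^0\in\mathcal G$ with $\sup_k\|g^0_k\|\le r/4$. Put $\varepsilon_n=4^{-n}r/8$. For $n\ge0$ we construct $p_n\in\Delta_{n+1}(\mathbf g^n)$, $v_{n+1}\in X^*$, $\mathbf g^{n+1}\in\mathcal G$, $t_{n+1}\in(0,\varepsilon_n)$ and $c_{n+1}>0$ such that
$$\|v_{n+1}-v_n-2^{-n-1}p_n\|\le\varepsilon_n,\qquad\sup_k\operatorname{dist}(g^{n+1}_k,\Delta_k(\mathbf g^n))\le\varepsilon_n,\tag{13}$$
and such that, at every stage $n$,
$$\inf_{h\in\Delta_1(\mathbf g^n)}2^n\big(\Phi_{t_j}(v_n+2^{-n}h)-\Phi_{t_j}(v_n)\big)>c_j\qquad(1\le j\le n).\tag{14}$$

Condition (14) is empty for $n=0$. Suppose that it holds at stage $n$, and let $F_j(h)$ be the expression under the infimum. Then $F_j$ is convex on $X^*$ and $F_j(0)=0$. Choose $\eta>0$ such that $F_j>c_j+3\eta$ on $\Delta_1(\mathbf g^n)$ for $j\le n$. By Lemma 3.1 and passage to a tail, there is a refinement $\mathbf g$ of $\mathbf g^n$ such that each $F_j$ oscillates by at most $\eta$ on $\Delta_1(\mathbf g)$.

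Put $p_n=g_{n+1}$ and $u=v_n+2^{-n-1}p_n$. For $h\in\Delta_1(\mathbf g)$ and $j\le n$,
$$2^{n+1}\big(\Phi_{t_j}(u+2^{-n-1}h)-\Phi_{t_j}(u)\big)=2F_j\Big(\frac{p_n+h}2\Big)-2F_j\Big(\frac{p_n}2\Big)\ge F_j(p_n)-2\eta>c_j+\eta .$$
Since $\sum_m\varepsilon_m=r/6$, (13) shows that the sequences constructed so far are bounded by $r/2$. It follows that $\|u-v_0\|\le r/2+r/6$, so $u\in U$.

Apply Step 1 to $\mathbf g$ and $u$, with $\varepsilon\le\varepsilon_n$ so small that $(2^{n+2}+1)\varepsilon<\eta$. Denote the resulting defect by $(t_{n+1},v_{n+1},z)$ and put $\mathbf g^{n+1}=\mathbf g'$. Then (13) holds. As the $\Phi_{t_j}$ are $1$-Lipschitz, the last display gives (14) at stage $n+1$ for $j\le n$. For $j=n+1$ it follows from (5), with $c_{n+1}=\frac12\inf_k\langle g'_k,z\rangle$.

*Step 3: passage to the limit.* By (13), $(v_n)$ converges to some $v$. Put $r_n=\sum_{m\ge n}\varepsilon_m$. Again by (13),
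$$\operatorname{dist}(p_m,\Delta_{m+1}(\mathbf g^n))\le r_n\qquad(m\ge n).$$
Since each $\mathbf g^n$ is weak-$*$ null and $r_n\to0$, the sequence $(p_m)$ is weak-$*$ null. So is the sequence of averages $q_n=\sum_{m\ge n}2^{n-m-1}p_m$. Moreover,
$$\operatorname{dist}(q_n,\Delta_1(\mathbf g^n))\le r_n,\qquad\|2^n(v-v_n)-q_n\|\le2^nr_n\to0 .$$
Therefore $2^n(v-v_n)\to0$ weak-$*$, while (14) gives
$$\liminf_n2^n\big(\Phi_{t_j}(v)-\Phi_{t_j}(v_n)\big)\ge c_j>0\qquad\forall j\ge1.$$
By (4), $t_jv\notin R(\partial f)$ for every $j$. This is the desired contradiction. □

Taking $f=\frac12\|\cdot\|^2$, we obtain the following.

**Corollary 5.2.** *If $B_{X^*}$ is weak-$*$ convex block compact, then $\operatorname{ai}NA(X)$ and $\operatorname{int}NA(X)$ have the same closure.*

## 6. Range results in nonreflexive Banach spaces

We first show that the closure cannot be removed from Theorem 5.1 or Corollary 5.2.

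**Theorem 6.1.** *Every nonreflexive Banach space has an equivalent norm for which $\operatorname{ai}NA(X)\ne\operatorname{int}NA(X)$.*

**Proof.** Up to isomorphism, $X=\mathbb R^3\times Y$ with $Y$ nonreflexive. Let $e=(1,0,0)$, and let $c_n$ be the unit vector in the direction of $(1,1/n,1/n^2)$. The open double cones
$$O_n=\{a\in\mathbb R^3\mid |a_2-na_3|<|a_3|/2\}$$
are pairwise disjoint, with $c_n\in O_n$ and $e\notin O_n$. Choose $\rho_n\in(0,1)$ so small that
$$U_n=\{a\mid|\langle c_n,a\rangle|\ge(1-\rho_n)|a|\}\subset O_n\cup\{0\}.$$
The formula
$$N(a,y^*)=\max\Big\{|a|,\ \|y^*\|,\ \sup_n\big(|\langle c_n,a\rangle|+\rho_n\|y^*\|\big)\Big\}$$
defines an equivalent weak-$*$ l.s.c. norm on $X^*$. It is therefore dual to an equivalent norm on $X$, which we now use.

Take $(b,y^*)\in X^*$. For $t>0$, we have $e+tb\in O_n$ if and only if $b\in O_n$, and this holds for at most one $n$. The corresponding set $U_n$ is closed and misses $e$. So, for small $t\ge0$, the point $a=e+tb$ lies in no $U_n$ and satisfies $t\|y^*\|\le|a|$. Then $N(a,ty^*)=|a|$, and this value is attained at the point $(a/|a|,0)$ of the unit ball. Hence $(e,0)\in\operatorname{ai}NA(X)$.

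By James' theorem there is $y^*\notin NA(Y)$ with $\|y^*\|<1$. Since $c_n\notin U_m$ for $m\ne n$, we have $N(c_n,u^*)=1+\rho_n\|u^*\|$ whenever $\|u^*\|\le1$. If $(c_n,y^*/n)$ attained its norm at $(\xi,y)$, then $y/\rho_n\in Y$ would be a subgradient of the norm of $Y^*$ at $y^*/n$. This is impossible, because $y^*\notin NA(Y)$. As $(c_n,y^*/n)\to(e,0)$, we conclude that $(e,0)\notin\operatorname{int}NA(X)$. □

To show that Theorem 5.1 fails for general maximal monotone operators we need two lemmas. The first selects approximate maximizers in an almost monotone way. Its summation by parts is a nonlinear variant of the computation behind Gossez's triangular operator [5].

**Lemma 6.2.** *There is a norm continuous map $w:\ell_\infty\times(0,\infty)\to\ell_1$, whose values are probability vectors, such that for all $\lambda,\mu\in\ell_\infty$ and $\alpha,\beta>0$,*
$$\langle w(\lambda,\alpha),\lambda\rangle\ge\sup_k\lambda_k-\alpha^2,\qquad\langle w(\lambda,\alpha)-w(\mu,\beta),\lambda-\mu\rangle\ge-8(\alpha-\beta)^2.$$

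**Proof.** Let $m=\sup_k\lambda_k$, and define
$$P_0=1,\qquad P_k=\min\Big\{1,\ \alpha^{-1}\big(m-\max_{i\le k}\lambda_i\big)^{1/2}\Big\},\qquad w_k=P_{k-1}-P_k\quad(k\ge1).$$
Since $P_k\downarrow0$, $w=w(\lambda,\alpha)$ is a probability vector. Each coordinate is continuous in $(\lambda,\alpha)$. On probability vectors, coordinatewise convergence implies norm convergence, so $w$ is norm continuous. Furthermore,
$$\lambda_k\le m-\alpha^2P_k^2,\quad\text{with equality if }w_k>0.\tag{15}$$
Indeed, $w_k>0$ forces $P_k<1$ and $\lambda_k=\max_{i\le k}\lambda_i$. The first inequality of the lemma follows.

For the second, assume $\alpha\le\beta$. Let $Q_k$ and $w'_k$ be the corresponding quantities for $(\mu,\beta)$, and put $d_k=P_k-Q_k$. Then $d_0=0$ and $w'_k-w_k=d_k-d_{k-1}$. By (15) and its analogue for $\mu$,
$$\langle w-w',\lambda-\mu\rangle\ge\alpha^2A+\beta^2B,$$
where
$$A=\sum_{k\ge1}P_k^2(d_k-d_{k-1}),\qquad B=-\sum_{k\ge1}Q_k^2(d_k-d_{k-1}).$$
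Summation by parts gives
$$A=\sum_{k\ge1}d_k(P_k^2-P_{k+1}^2)\le2\sum_{k\ge1}|d_k|w_{k+1}$$
and
$$A+B=\sum_{k\ge1}(P_k+Q_k)d_k(d_k-d_{k-1})\ge\frac12\sum_{k\ge1}(P_k+Q_k)(d_k^2-d_{k-1}^2)\ge\frac12\sum_{k\ge1}d_k^2w_{k+1}.$$
Since $0\le\beta^2-\alpha^2\le2\beta(\beta-\alpha)$, we obtain
$$\begin{aligned}\alpha^2A+\beta^2B&=\beta^2(A+B)-(\beta^2-\alpha^2)A\\&\ge\sum_{k\ge1}w_{k+1}\Big(\tfrac12\beta^2d_k^2-4(\beta-\alpha)\beta|d_k|\Big)\ge-8(\beta-\alpha)^2.\qquad\square\end{aligned}$$

**Lemma 6.3.** *Every nonreflexive Banach space $Y$ contains a bounded sequence $(y_k)$ such that the sets $C_n=\operatorname{cl}\operatorname{conv}\{y_k\mid k\ge n\}$ have the following property. Each $y^*\in Y^*$ is the norm limit of a sequence $(y_n^*)$ such that $y_n^*$ does not attain its supremum on $C_n$.*

**Proof.** Fix $e^*\in Y^*$ of norm one. The closed convex set $\{y\in 2B_Y\mid\langle y,e^*\rangle=1\}$ contains a ball of a closed hyperplane, so it is not weakly compact. A bounded set which is bounded away from $0$ and is not relatively weakly compact contains a basic sequence [2, Theorem 1.5.6]; see also [12]. Let $(y_k)$ be a basic sequence in our set.

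By continuity of $e^*$ and of the coefficient functionals, every element of $C_n$ has the form $\sum_{k\ge n}a_ky_k$ with $a_k\ge0$ and $\sum_ka_k=1$. Compose $e^*$ with the basis projections and extend by the Hahn–Banach theorem. This gives a bounded sequence $s_j^*\in Y^*$ with $\langle y_k,s_j^*\rangle=1$ for $k\le j$ and $\langle y_k,s_j^*\rangle=0$ for $k>j$.

Given $y^*$, put
$$\ell=\limsup_k\langle y_k,y^*\rangle,\qquad \eta_j=\sup_{k\ge j}\langle y_k,y^*\rangle-\ell+\frac1j,\qquad y_n^*=y^*-\sum_{j\ge n}(\eta_j-\eta_{j+1})s_j^*.$$
Since $\eta_j\downarrow0$, we have $y_n^*\to y^*$. For $k\ge n$, the numbers $\langle y_k,y_n^*\rangle=\langle y_k,y^*\rangle-\eta_k$ are smaller than $\ell$ and have upper limit $\ell$. So the supremum of $y_n^*$ on $C_n$ is $\ell$, and it is not attained. □

Recall that a maximal monotone $T$ is of Gossez type (D) if and only if
$$\inf_{(x,y^*)\in T}\langle y^*-x^*,x-x^{**}\rangle\le0\qquad\forall(x^*,x^{**})\in X^*\times X^{**};\tag{16}$$
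see [8]. This class contains the subdifferentials of all proper l.s.c. convex functions.

**Theorem 6.4.** *On every nonreflexive Banach space there is a maximal monotone operator $T$ of type (D) such that $\operatorname{ai}R(T)$ contains a dense $G_\delta$ subset of $X^*$, while $\operatorname{int}R(T)=\emptyset$.*

**Proof.** Up to isomorphism, $X=\mathbb R^2\times Y$ with $Y$ nonreflexive. Take $(y_k)$ and $C_n$ from Lemma 6.3, and let $\sigma_n$ be the support function of $C_n$. With $w$ as in Lemma 6.2, define norm continuous and uniformly bounded maps $W_n:Y^*\times(0,\infty)\to C_n$ by
$$W_n(y^*,\alpha)=\sum_{k\ge1}w_k(\lambda,\alpha)\,y_{n+k-1},\qquad\lambda_k=\langle y_{n+k-1},y^*\rangle .$$
Choose a dense sequence $(c_n)$ of distinct points of $\mathbb R^2$, no three of them collinear. The set
$$\Omega=\big(\mathbb R^2\setminus\{c_n\mid n\ge1\}\big)\times Y^*$$
is a dense $G_\delta$ in $X^*$. Each line of the plane contains at most two of the $c_n$, so $\operatorname{ai}\Omega=\Omega$. Define $S:\Omega\to X$ by
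$$S(a,y^*)=\Big(8a,\ \sum_{n\ge1}2^{-n}W_n(y^*,|a-c_n|)\Big).$$
By Lemma 6.2 and the inequality $\big||a-c_n|-|b-c_n|\big|\le|a-b|$, the map $S$ is monotone.

Let $T$ be a maximal monotone extension of $\{(S(x^*),x^*)\mid x^*\in\Omega\}$ in $X\times X^*$. Then $\Omega\subset\operatorname{ai}R(T)$. Since $\Omega$ is dense and $S$ is bounded on bounded sets, (16) holds.

We claim that if $(c_n,y^*)\in T(\xi,y)$, then $y^*$ attains its supremum on $C_n$. Put
$$y'=2^n\Big(y-\sum_{m\ne n}2^{-m}W_m(y^*,|c_n-c_m|)\Big)\in Y.$$
For $t\in(0,1)$ choose $a_t\in\mathbb R^2$, different from all the $c_m$, with $\alpha_t=|a_t-c_n|\le t^2$. For each $v^*\in Y^*$, monotonicity of $T$ gives
$$\langle8a_t-\xi,a_t-c_n\rangle+t\Big\langle\sum_m2^{-m}W_m(y^*+tv^*,|a_t-c_m|)-y,\ v^*\Big\rangle\ge0 .$$
Divide by $t$ and let $t\downarrow0$. Using continuity and dominated convergence for the terms with $m\ne n$, we obtain
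$$\langle y',v^*\rangle\le\liminf_{t\downarrow0}\langle W_n(y^*+tv^*,\alpha_t),v^*\rangle\le\sigma_n(v^*).\tag{17}$$
Since $v^*$ is arbitrary, $y'\in C_n$. The first inequality of Lemma 6.2 gives
$$\langle W_n((1-t)y^*,\alpha_t),y^*\rangle\ge\sigma_n(y^*)-\frac{t^4}{1-t}.$$
Hence (17) with $v^*=-y^*$ yields $\langle y',y^*\rangle\ge\sigma_n(y^*)$. This proves the claim.

Finally, let $(a,y^*)\in X^*$ be arbitrary, and take $(y_n^*)$ from Lemma 6.3. By the claim, no point $(c_n,y_n^*)$ belongs to $R(T)$. A subsequence of these points converges to $(a,y^*)$. Therefore $\operatorname{int}R(T)=\emptyset$. □

**Corollary 6.5.** *For a Banach space $X$ the following are equivalent.*

1. *$X$ is reflexive.*
2. *$\operatorname{ai}R(T)=\operatorname{int}R(T)$ for every maximal monotone $T:X\rightrightarrows X^*$.*
3. *$\operatorname{ai}R(J)=\operatorname{int}R(J)$ for the duality mapping $J$ of every equivalent norm on $X$.*
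4. *Every maximal monotone $T:X\rightrightarrows X^*$ of type (D) with $\operatorname{ai}R(T)\ne\emptyset$ has $\operatorname{int}R(T)\neq\emptyset$.*

**Proof.** If $X$ is reflexive, then $T^{-1}$ is maximal monotone on $X^*$, and equality (1) gives item 2. Item 2 implies items 3 and 4. Each of these implies item 1, by Theorems 6.1 and 6.4 respectively. □
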